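# MEAN SQUARED ERROR AND SHARP COMPARISON OF TAIL INDEX ESTIMATORS WITHOUT SECOND ORDER REGULAR VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean squared errors of the modified Pickands estimator, Hill's estimator and related kernel estimators are approximated, with a finite-sample error bound, for every regularly varying distribution on $[1,\infty)$. The asymptotic error and the optimal sample fraction follow under either the second order condition or the von Mises condition. For distributions whose Pareto quantile plot is ultimately convex or concave, the estimators are compared asymptotically at their optimal deterministic sample fractions. In this class the modified Pickands estimator with ratio $d$ can beat Hill's estimator if and only if $d>d^*\approx12.1$, and no nonnegative weighting of the upper log-spacings reduces Hill's optimal mean squared error below the sharp fraction $16/25$ of its value. Under an arbitrary nonincreasing bound on the von Mises function, Hill's estimator is asymptotically minimax among all estimators up to a sharp factor $\kappa<2$.

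**Keywords** Tail index, Mean squared error, Optimal sample fraction, Comparison of estimators, Minimax risk

**MR Subject Classification** 62G32, 62G30, 62C20

## §1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$, where
$$1-F\in RV_{-1/\gamma},\qquad\gamma>0,\tag{1.1}$$
and let $X_{1,n}\le\dots\le X_{n,n}$ be their order statistics. We assume (1.1) and $X_i\ge1$ throughout; replacing $X_i$ by $\max(X_i,1)$ does not change the tail. A sequence $k=k_n$ is *intermediate* if $k\to\infty$ and $k/n\to0$. Hill's estimator [11] and the modified Pickands estimator of Cheng and Pan (see [13]) are
$$\widehat H_{n,k}=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad \widehat P_{n,k,d}=\frac1{\log d}\log\frac{X_{n-\lfloor k/d\rfloor,n}}{X_{n-k,n}},\quad d>1.$$
In the notation of [13], $k_2=k+1$, and condition (2.3) of that paper forces $k_1=\lfloor k/d\rfloor+1$ for large $n$.

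Put $h(x)=\log F^{\leftarrow}(1-e^{-x})$ and $g(x)=h(x)/\gamma-x$ for $x>0$. The graph of $h$ is the Pareto quantile plot. We use three conditions.

**(C1)** (Second order condition.) There are $C_0\ne0$, $\alpha\ge0$ and a positive $b\in RV_{-\alpha}$ with $b\to0$ such that, for all $y$,
$$\frac{\gamma\{g(x+y)-g(x)\}}{b(e^x)}\to C_0\frac{1-e^{-\alpha y}}{\alpha},\qquad x\to\infty,$$
where the last fraction is $y$ if $\alpha=0$.

**(C2)** (Von Mises condition.) On some half-line $g$ is absolutely continuous, and $\eta=g'\to0$.

**(C3)** On some half-line $h$ is convex or concave.

Condition (C3) holds for the Burr, Fréchet and log-gamma laws. It implies (C2) with $\eta=A$ or $\eta=-A$, where $A\downarrow0$. It places no other restriction on how $A$ decays, and so does not imply (C1).

Under (C1), Pan [13, Theorems 4.1 and 5.1] obtained the mean squared errors and optimal $k$ of both estimators, and used them for a comparison. Second order conditions also underlie the optimal kernels of Csörgő, Deheuvels and Mason [5] and the comparisons of de Haan and Peng [6]. For Hill's estimator, Segers [15] studied the bias, and Boucheron and Thomas [3] bounded the variance under (C2). Drees found optimal rates in [9] and minimax bounds for zero-one loss in [10]. The adaptive rules of [3, 4, 12] dispense with (C1), but their guarantees concern rates and not best constants.

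We first replace Pan's two theorems by an inequality valid for every $F$, $n$ and $k$. It gives the asymptotic mean squared error under (C1) or (C2), and for the modified Pickands estimator the remainder in the underlying expansion is always $o(k^{-1/2})$ exactly when (C2) holds (Section 3). The optimal $k$ follows (Section 4).

Under (C3) the optimal errors need not have a rate, and their ratios need not converge. We nevertheless find the best lower bound on the ratio for each kernel, and the best bound $16/25$ over all nonnegative weights (Section 5). This also corrects the comparison in [13]. Finally, we find the exact worst-case efficiency of Hill's estimator relative to all estimators, over classes $|\eta|\le A$ (Section 6). The lemmas are in Section 2.

As in [13], an optimal $k$ is deterministic and may depend on $F$ or on the class. We do not treat data-driven choices of $k$ or almost sure convergence.

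## §2. Lemmas and Notation

The risk of an estimator is $R(T)=E(T/\gamma-1)^2$. We may write $\log X_{n-i+1,n}=h(Y_i)$, where
$$Y_i=\sum_{j=i}^n\xi_j/j$$
and the $\xi_j$ are independent standard exponential variables.

A *kernel* is a right-continuous function $K\ge0$ of bounded variation on $(0,\infty)$, with $K=0$ on $[1,\infty)$ and $\int K=1$. Put
$$V=\int K^2\ge1,\qquad M(z)=\int_0^zK,\qquad \nu(du)=d(uK(u)).$$
The signed measure $\nu$ on $(0,1]$ has total mass zero, and $\int u^{-5/8}|\nu|(du)<\infty$. With $Z_i=i\log(X_{n-i+1,n}/X_{n-i,n})$, the kernel estimator of [5] is, for $1\le k<n$,
$$T_{n,k}=\frac1k\sum_{i=1}^kK\Big(\frac ik-\Big)Z_i=\int h(Y_{\lfloor ku\rfloor+1})\,\nu(du).\tag{2.1}$$
The kernel $H=1_{(0,1)}$ gives $\widehat H_{n,k}$. With $L=\log d$, the kernel $K_d(u)=(uL)^{-1}1_{[1/d,1)}(u)$ gives $\widehat P_{n,k,d}$, and has $V=(d-1)/L^2$.

Define
$$\beta_K(x)=\int g(x-\log u)\,\nu(du),\qquad m_K(n,k)=\frac Vk+\beta_K^2\Big(\log\frac nk\Big).$$
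Under (C2), Fubini's theorem gives $\beta_K(x)=\int K(u)\eta(x-\log u)\,du$ for large $x$.

For a nondecreasing function $\psi\ge0$ let
$$r_K(\psi,s)=\frac Vs+\Big(\int K(u)\psi(su)\,du\Big)^2.$$
For a nonincreasing $A$, write $\psi_n(s)=A(\log(n/s))$. Thus $m_K(n,k)=r_K(\psi_n,k)$ under (C3) when $n/k$ is large.

**Lemma 2.1.** *The variables $Q_i=\sqrt i\,|Y_i-\log(n/i)|$ satisfy $Ee^{Q_i/2}\le C$ for an absolute constant $C$.*

**Proof.** We have $|EY_i-\log(n/i)|\le1/i$. Also $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. Hence, for $t=\pm\sqrt i/2$,
$$\log Ee^{t(Y_i-EY_i)}\le\sum_{j\ge i}t^2/j^2\le1/2.\qquad\square$$

**Lemma 2.2.** *Let $\psi$ be positive, bounded and nondecreasing on $(0,S]$, and let $s_0$ minimize $r_H(\psi,\cdot)$ there. Put*
$$B=\frac1{s_0}\int_0^{s_0}\psi,\qquad a=B+\frac1{2s_0B},\qquad c=\frac1{2aB}.$$
*Then $c<s_0$, $a^2c>1/2$, and*
$$r_H(\psi,s_0)=\frac1c\Big(1-\frac1{4a^2c}\Big),\qquad \int_0^S(t-\psi)_+^2\le ct^2\quad(0\le t\le a).\tag{2.2}$$

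**Proof.** The first three assertions follow from $a>B$, $c=s_0(1-B/a)$ and $2aB-B^2=B^2+1/s_0$.

The one-sided derivatives of $r_H$ at $s_0$ are $(2B/s_0)(\psi(s_0\pm)-a)$. So $\psi(s_0-)\le a$, and $\psi(s_0+)\ge a$ if $s_0<S$. The convex function $G(s)=\int_0^s\psi$ therefore satisfies $G(s)\ge G(s_0)+a(s-s_0)=a(s-c)$ on $[0,S]$. For $0\le v\le a$ it follows that
$$\int_0^S(v-\psi)_+=\sup_{s\le S}\{vs-G(s)\}\le\sup_{s\ge0}\{vs-a(s-c)_+\}\le vc.$$
Integrate over $v\in[0,t]$. $\square$

Let $\lambda=\lambda(K)$ be the solution in $(0,1]$ of
$$\lambda+\max_{z\ge0}\{M(z)-Vz/\lambda\}=1.\tag{2.3}$$
It exists and is unique, because the left side is continuous, strictly increasing, tends to $0$ at $0$, and is at least $1$ at $1$. Also put
$$\Gamma=\sup_{0\le z<1}\frac{1-M(z)}{1-z}.$$

**Lemma 2.3.** *For every kernel and every bounded nondecreasing $\psi\ge0$ on $(0,s]$,*
$$\lambda^2\,r_H(\psi,\lambda^2s/V)\le r_K(\psi,s)\le\max(V,\Gamma^2)\,r_H(\psi,s).$$
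*Moreover, $\inf_K\lambda(K)=4/5$.*

**Proof.** Put $z_0=\lambda^2/V\le1$. By (2.3) and the definition of $\Gamma$,
$$\lambda(1-z/z_0)_+\le1-M(z)\le\Gamma(1-z),\qquad0\le z<1.$$
Almost everywhere, $u\mapsto\psi(su)$ is a nonnegative mixture of the indicators $1_{\{u>z\}}$. Hence
$$\lambda\int_0^1\psi(z_0su)\,du\le\int K(u)\psi(su)\,du\le\Gamma\int_0^1\psi(su)\,du.$$
Since $V/s=\lambda^2/(z_0s)$, both inequalities follow.

By the Cauchy–Schwarz inequality, $M(z)\le\sqrt{Vz}$. The maximum in (2.3) is thus at most $\lambda/4$, and $\lambda\ge4/5$. For $K=\frac2{5\varepsilon}1_{(0,\varepsilon)}+\frac35H$ we have $M(\varepsilon)\ge2/5$, and $V\varepsilon\to4/25$ as $\varepsilon\to0$. Then $\lambda+2/5-V\varepsilon/\lambda\le1$ gives $\limsup\lambda\le4/5$. $\square$

One function $A$ will supply all the extremal examples. Take $0=x_0<x_1<\cdots$ with $x_j-x_{j-1}\ge j$, and set
$$A(x)=1/j!\quad(x_{j-1}\le x<x_j),\qquad N_j=(j!)^2.\tag{2.4}$$

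**Lemma 2.4.** *For this $A$, let $c>0$, $n_j=\lceil cN_je^{x_j}\rceil$ and $jN_j\le S_j\le n_j$. Then*
$$N_j\inf_{0<s\le S_j}r_K(\psi_{n_j},s)\to q_K(c):=\inf_{z\ge0}\{Vz/c+(1-M(z))^2\}.$$
*For $c\ge1/2$ we have $q_H(c)=1/c-1/(4c^2)$. For every kernel there is a $c\ge1/2$ with $q_K(c)\le\lambda^2q_H(c)$.*

**Proof.** Put $c_j=n_je^{-x_j}/N_j$, so that $c_j\to c$. The function $j!\,\psi_{n_j}(N_js)$ is at most $1/(j+1)$ for $s\le c_j$, equals $1$ for $c_j<s\le c_je^j$, and is at least $1$ thereafter. Thus
$$N_jr_K(\psi_{n_j},N_js)\ge V/s+(1-M(c_j/s))^2\ge q_K(c_j),$$
and for fixed $s$ the left side tends to $V/s+(1-M(c/s))^2$. Since $q_K$ is concave in $1/c$, it is continuous, and the limit follows. The formula for $q_H$ is elementary.

Let $z_*$ attain the maximum in (2.3), with $z_*=0$ if $\lambda=1$, and put $y=Vz_*/\lambda^2$. Then $1-M(z_*)=\lambda(1-y)$, so $y\le1$. If $y=1$, then $M(z_*)^2=1>\lambda^2=Vz_*$, contradicting the Cauchy–Schwarz inequality. So we may take $c=1/(2(1-y))$. This gives $q_H(c)=1-y^2$, while the choice $z=z_*$ gives $q_K(c)\le\lambda^2(1-y^2)$. $\square$

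## §3. Mean Squared Error of $\widehat P_{n,k,d}$ and $\widehat H_{n,k}$

By (1.1), $h(x+1)-h(x)$ is bounded. As $h$ is monotone,
$$D=\sup_{z,z'>0}\frac{|g(z')-g(z)|}{1+|z'-z|}<\infty.$$
Put $\zeta_k=k^{-1}\sum_{i\le k}K(\frac ik-)(\xi_i-1)$ and
$$\omega(x,\delta)=\sup\{e^{-(z-x)/8}|g(z')-g(z)|:\ z>0,\ x-1\le z\le z'\le z+\delta\}.$$

**Theorem 3.1.** *There is a constant $C_K$, depending only on the kernel, such that for every $F$ satisfying (1.1) and all $1\le k<n$, with $x=\log(n/k)$,*
$$\|T_{n,k}/\gamma-1-\beta_K(x)-\zeta_k\|_2\le C_K\{\omega(x,k^{-1/2})+(D+1)/k\}.\tag{3.1}$$
*The same bound holds for $|R(T_{n,k})^{1/2}-m_K(n,k)^{1/2}|$.*

**Proof.** For $u\in(0,1]$ write $i=\lfloor ku\rfloor+1$, $Y(u)=Y_i$ and $y_u=x-\log u$. Since $K$ has bounded variation, (2.1) gives
$$T_{n,k}/\gamma-1-\beta_K(x)-\zeta_k=\int\{g(Y(u))-g(y_u)\}\,\nu(du)+O(1/k),$$
where the last term is nonrandom and depends only on $K$ and $k$. Using $0\le\log(i/(ku))\le(ku)^{-1/2}$, we obtain
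$$|Y(u)-y_u|\le(ku)^{-1/2}(Q_i+1),\qquad \max(Y(u),y_u)-x\le Q_i-\log u.$$

Cutting an interval into pieces of length at most $\delta$ shows that, for positive $z,z'$ with $x-1\le z\le z'$,
$$|g(z')-g(z)|\le\omega(x,\delta)\Big(1+\frac{z'-z}\delta\Big)e^{(z'-x)/8}.\tag{3.2}$$
On the event $\Omega=\{Y_{k+1}\ge x-1\}$ we therefore have
$$|g(Y(u))-g(y_u)|\le\omega(x,k^{-1/2})\,u^{-5/8}(Q_i+2)e^{Q_i/8}.$$

Off $\Omega$, the left side is at most $Du^{-1/2}(Q_i+2)$, and $Q_{k+1}\ge0.3\sqrt k$. Lemma 2.1 gives $P(\Omega^c)\le Ck^{-4}$, and with Hölder's inequality,
$$\|g(Y(u))-g(y_u)\|_2\le Cu^{-5/8}\{\omega(x,k^{-1/2})+D/k\}.$$
Minkowski's integral inequality proves (3.1). The last assertion follows from $E\zeta_k=0$ and $E\zeta_k^2=V/k+O(k^{-2})$. $\square$

**Corollary 3.1.** *Under (C1) or (C2), $R(T_{n,k})\sim m_K(n,k)$ for every intermediate $k$. In particular,*
$$E(\widehat P_{n,k,d}-\gamma)^2\sim\frac{\gamma^2(d-1)}{kL^2}+\Big(\frac{h(x+L)-h(x)}L-\gamma\Big)^2,\qquad x=\log\frac nk.$$
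*Under (C1),*
$$\gamma\beta_K(x)\sim C_0\,b(e^x)\int K(u)u^\alpha\,du,\qquad x\to\infty.\tag{3.3}$$

**Proof.** Under (C2), for large $x$,
$$\omega(x,\delta)\le e^{1/8}\delta\sup_{z\ge x-1}|\eta(z)|.\tag{3.4}$$

The convergence in (C1) is locally uniform in $y$, and Potter's bound gives $b(e^z)\le Cb(e^x)e^{(z-x)/8}$ for $z\ge x-1$ and large $x$ (see [2, Chapters 1 and 3]). Hence $\omega(x,1)=O(b(e^x))$, and $\omega(x,\delta)=o(b(e^x))$ as $x\to\infty$, $\delta\to0$. Dominated convergence, justified by (3.2) with $\delta=1$, yields (3.3).

In both cases the right side of (3.1) is $o(m_K(n,k)^{1/2})$. $\square$

Taking $K=K_d$ and $K=H$ in (3.3) recovers the formulas (4.2) and (5.2) of [13].

**Theorem 3.2.** *Let $K=K_d$ with $d>1$. The left side of (3.1) is $o(k^{-1/2})$ for every intermediate $k$ if and only if (C2) holds.*

**Proof.** Sufficiency follows from (3.4). For necessity, fix $\varepsilon>0$. There is a $z_0$ such that the squared left side of (3.1) is at most $\varepsilon/k$ whenever $k\ge z_0$ and $\log(n/k)\ge z_0$.

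Put $Y=Y_{k+1}$ and $\Delta=Y_{\lfloor k/d\rfloor+1}-Y$, which are independent. Let $\Delta'$ be a copy of $\Delta$ independent of both. The variable inside the norm in (3.1) differs by a constant from $\{g(Y+\Delta)-g(Y)\}/L$. Its variance is at least its expected conditional variance given $Y$, so
$$kE\{g(Y+\Delta)-g(Y+\Delta')\}^2\le2L^2\varepsilon.\tag{3.5}$$

Fix $z>z_0+L$, take $n=\lceil ke^{z-L}\rceil$, and let $k\to\infty$. By Lyapunov's theorem, $\sqrt k\,(Y+\Delta-z,\,Y+\Delta'-z)$ converges in law to a nondegenerate centred normal pair $(Z,Z')$ with $E(Z-Z')^2=2(d-1)$. If $g'(z)$ exists, Fatou's lemma and (3.5) give $(d-1)g'(z)^2\le L^2\varepsilon$.

Since $P(Z'<0<Z)>0$, (3.5) also excludes $\{h(z+\delta)-h(z-\delta)\}/\delta\to\infty$ as $\delta\downarrow0$. The singular part of $dh$ is carried by points with this property [14, Theorem 7.15]. So $g$ is absolutely continuous beyond $z_0+L$, and (C2) follows because $\varepsilon$ is arbitrary. $\square$

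**Remark 3.1.** Condition (1.1) alone does not give Corollary 3.1. Let $g$ be constant except for upward jumps $\varepsilon_j\downarrow0$ at $\log t_j$, where the $t_j$ are integers with $t_{j+1}/t_j\to\infty$. If $n=kt_j$ and $k$ grows fast enough with $j$, then $m_{K_d}(n,k)\sim\varepsilon_j^2/L^2$, whereas $R(\widehat P_{n,k,d})\sim\varepsilon_j^2/(2L^2)$.

## §4. Optimal Choice of $k$

Fix any intermediate sequence of integers $\ell_n$, and put
$$R_n(K)=\min_{1\le k\le\ell_n}R(T_{n,k}).$$

**Theorem 4.1.** *Assume (C1) or (C2), and let $k_n$ minimize $m_K(n,k)$ over $k\le\ell_n$. Then $k_n$ is intermediate and*
$$R_n(K)\sim R(T_{n,k_n})\sim m_K(n,k_n).$$
*Under (C3) these quantities are also equivalent to $\inf_{0<s\le\ell_n}r_K(\psi_n,s)$.*

**Proof.** By Corollary 3.1, the minima of $R(T_{n,k})$ and $m_K(n,k)$ tend to zero. Since $m_K\ge V/k$, we have $k_n\to\infty$.

For fixed $k$, (1.1) shows that $T_{n,k}/\gamma$ converges in law to $k^{-1}\sum_{i\le k} K(\frac ik-)\xi_i$, which is not the constant $1$. So its risk stays away from zero, and the minimizers of the true risk also tend to infinity. Now apply Corollary 3.1 to both sequences of minimizers.

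For the last assertion, monotonicity of $\psi_n$ gives $r_K(\psi_n,\lfloor s\rfloor)\le(s/\lfloor s\rfloor)\,r_K(\psi_n,s)$ for $s\ge1$. $\square$

Under (C3) with $A$ continuous, differentiation gives the equations for an interior optimum $s$. With $B=\int K(u)\psi_n(su)\,du$, they are
$$2sB\{\psi_n(s)-\psi_n(s/d)\}=\frac{d-1}L\quad\text{for }\widehat P_{n,k,d},\qquad 2sB\{\psi_n(s)-B\}=1\quad\text{for }\widehat H_{n,k}.$$
They take the place of (4.3) and (5.3) in [13], and involve no second order parameter.

## §5. Comparison Between $\widehat P_{n,k,d}$, Other Weightings and $\widehat H_{n,k}$

Choose the $x_j$ in (2.4) so large that $\ell_n\ge jN_j$ for all $n\ge e^{x_j}$. Let $F_*$ be the distribution with index $\gamma$ and $g(x)=\int_0^xA$. It satisfies (C3).

**Theorem 5.1.** *Under (C1) or (C3), every kernel satisfies*
$$\lambda(K)^2\le\liminf_{n\to\infty}\frac{R_n(K)}{R_n(H)}\le\limsup_{n\to\infty}\frac{R_n(K)}{R_n(H)}\le\max(V,\Gamma^2).$$
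*For $F=F_*$ the first inequality is an equality for every kernel.*

**Proof.** Let $k\le\ell_n$ be intermediate, and put $k'=\lfloor\lambda^2k/V\rfloor$. Apply Lemma 2.3 with $\psi=\psi_n$ under (C3), and with $\psi(s)=\gamma^{-1}|C_0|\,b(n/k)(s/k)^\alpha$ under (C1). In the latter case use (3.3) and the regular variation of $b$. In both cases
$$(\lambda^2-o(1))\,m_H(n,k')\le m_K(n,k)\le(\max(V,\Gamma^2)+o(1))\,m_H(n,k).$$
Take $k$ optimal for $K$ on the left and optimal for $H$ on the right, and apply Theorem 4.1.

For $F_*$, Theorem 4.1 and Lemma 2.4 give $R_{n_j}(K)/R_{n_j}(H)\to q_K(c)/q_H(c)$, which is at most $\lambda^2$ for a suitable $c$. $\square$

Let $d^*\approx12.1$ be the root in $(1,\infty)$ of $d\log d=e(d-1)$. Let $W$ be Lambert's function, so that $W(y)e^{W(y)}=y$.

**Corollary 5.1.** *Under (C1) or (C3), all limit points of $R_n(K_d)/R_n(H)$ lie in*
$$\Big[\lambda_d^2,\ \max\Big\{\frac{d-1}{(\log d)^2},\frac{d^2}{(d-1)^2}\Big\}\Big],\qquad \lambda_d=\begin{cases}1,&d\le d^*,\\[2pt] \dfrac{W(e(d-1))}{\log d}<1,&d>d^*.\end{cases}$$
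*Within (C3), the lower end is attained for every $d$, and the upper end is attained for $d\ge5.2$.*

**Proof.** Here $M(z)=\log(dz)/L$ on $[1/d,1]$, and $\Gamma=d/(d-1)$.

By (2.3), $\lambda=1$ if and only if $\sup_zM(z)/z\le V$. This supremum is $1$ for $d\le e$ and $d/(eL)$ for $d\ge e$. The function $dL/(d-1)$ is increasing, so $\lambda=1$ exactly when $d\le d^*$.

For $d>d^*$, the number $w=W(e(d-1))$ lies in $(1,L)$. With $\lambda=w/L$, the function $M(z)-Vz/\lambda$ is maximal at $z=e^{1-w}\in(1/d,1)$, where it equals $1-\lambda$. So this $\lambda$ solves (2.3).

Finally, $V\ge\Gamma^2$ means $(d-1)^3/(dL)^2\ge1$. The left side is increasing and exceeds $1$ at $d=5.2$. For an exact Pareto law the ratio of risks tends to $V$. $\square$

**Remark 5.1.** Section 6 of [13] concludes that the estimator with $d=2$ beats Hill's estimator for small $\gamma$ in a subclass of (C1). Corollary 5.1 rules this out. The factor $1+(\alpha+1)^2/(2\alpha C^2)$ in the minimum of $m_{2,n}$ there should be $1+1/(2\alpha)$. With this correction, the ratio for $d=2$ and $\alpha=1$ is $(\log2)^{-2}\approx2.08$.

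**Remark 5.2.** Condition (C3) cannot be weakened to (C2) in Theorem 5.1. Let $\eta(x)=1/x$ on the intervals $[2jL,(2j+1)L)$, $j\ge1$, and $\eta=0$ elsewhere. With $\ell_n=\lfloor\sqrt n\rfloor$, Theorem 4.1 gives $R_n(K_d)=O(n^{-1/2})$, while $R_n(H)$ is at least a positive multiple of $(\log n)^{-2}$.

We now allow completely irregular weights, chosen with knowledge of $F$ and $n$. Let $\mathcal W_n$ be the set of probability vectors $w=(w_1,\dots,w_{\ell_n})$, and put $T_w=\sum_iw_iZ_i$.

**Theorem 5.2.** *Under (C3),*
$$\liminf_{n\to\infty}\frac{\inf_{w\in\mathcal W_n}R(T_w)}{R_n(H)}\ge\frac{16}{25},$$
*with equality for $F=F_*$.*

**Proof.** Write $\ell=\ell_n$ and $|w|^2=\sum w_i^2\ge1/n$. Modify $g$ below a fixed large $z_0$ by making $\eta$ constant there. This changes each $Z_i$, $i\le\ell$, by $O(n)$, and only on the event $\{Y_{\ell+1}<z_0\}$, whose probability is exponentially small in $n$. So we may assume that $\eta=\pm A$ on $(0,\infty)$, with $A$ bounded and nonincreasing. Then
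$$T_w/\gamma-1=\zeta\pm J,\qquad \zeta=\sum w_i(\xi_i-1),\qquad J=\sum w_iJ_i,\qquad J_i=i\int_{Y_{i+1}}^{Y_i}A(z)\,dz.$$

Conditioning on $Y_{i+1}$ shows that $EJ_i=EA(Y_i)=:a_i$, which is nondecreasing in $i$. Put $\mu=EJ=\sum w_ia_i$ and $\varepsilon=\|A(Y_{\ell+1})\|_2^{1/2}\to0$. We claim that
$$R(T_w)\ge(1-4\varepsilon)(|w|^2+\mu^2)\qquad\text{for all }w\in\mathcal W_n.\tag{5.1}$$
This is clear if $\varepsilon=0$. Otherwise split $J=J'+J''$, where $J'$ collects the indices with $w_i\le\varepsilon|w|$.

The weights in $J''$ sum to at most $|w|/\varepsilon$. Since $0\le J_i\le\xi_iA(Y_{\ell+1})$ and the two factors are independent, $\|J_i\|_2\le\sqrt2\,\varepsilon^2$. Hence
$$|E\zeta J''|\le\sqrt2\,\varepsilon|w|^2.$$

For $J'$, write $\partial_l=\partial/\partial\xi_l$. Integration by parts gives $E(\xi_l-1)J'=E\,\xi_l\,\partial_lJ'$. Almost everywhere,
$$\partial_lJ_i=\begin{cases}0,&i>l,\\ A(Y_l),&i=l,\\ -(i/l)\{A(Y_{i+1})-A(Y_i)\},&i<l.\end{cases}$$
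The differences in braces are nonnegative and sum to at most $A(Y_l)$. Thus $|\partial_lJ'|\le\varepsilon|w|A(Y_l)$. As $A(Y_l)$ is nonincreasing in $\xi_l$, Chebyshev's association inequality gives $E\xi_lA(Y_l)\le a_l$. Therefore
$$|E\zeta J'|\le\varepsilon|w|\mu.$$
Since $R(T_w)\ge|w|^2+\mu^2-2|E\zeta J|$, (5.1) follows.

Because $R_n(H)\to0$, (5.1) shows that only sequences of weights with $|w|\to0$ need be considered. Apply Lemma 2.3 with $s=\ell$, $K(u)=\ell w_{\lfloor\ell u\rfloor+1}$ on $(0,1)$, and $\psi(t)=a_{\lceil t\rceil}$. With $k=\lfloor\lambda^2/|w|^2\rfloor$, which is intermediate and at most $\ell$, it gives
$$|w|^2+\mu^2\ge\Big(\frac{16}{25}-o(1)\Big)\Big\{\frac1k+\Big(\frac1k\sum_{i\le k}a_i\Big)^2\Big\}.$$
The average of the $a_i$ is $|E\widehat H_{n,k}/\gamma-1|$. By (3.1) and (3.4), the expression in braces is equivalent to $R(\widehat H_{n,k})$, which is at least $R_n(H)$. This proves the inequality.

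The weights of a kernel estimator sum to $1+O(1/k)$, so normalizing them leaves its risk asymptotically unchanged. Equality for $F_*$ now follows from Theorem 5.1 and $\inf_K\lambda(K)=4/5$. $\square$

## §6. Comparison Between $\widehat H_{n,k}$ and Arbitrary Estimators

Let $A$ be any positive nonincreasing function on $[0,\infty)$ that tends to zero. Let $\mathcal F(A)$ consist of all $F$, with any $\gamma>0$, for which $g$ is absolutely continuous on $(0,\infty)$ and $|\eta|\le A$ almost everywhere. Put
$$\mathcal H_n=\min_{1\le k<n}\sup_{F\in\mathcal F(A)}R(\widehat H_{n,k}),\qquad \mathcal M_n=\inf_T\sup_{F\in\mathcal F(A)}R(T),$$
where the infimum is over all estimators.

Let $\rho(\tau)$ be the minimax quadratic risk for estimating $v\in[-\tau,\tau]$ from one $N(v,1)$ observation. We use the following facts (see [1, 8]). The function $\rho$ is continuous and tends to $1$. The minimax rule is a Bayes rule, hence bounded and continuous. Also
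$$\frac45\cdot\frac{\tau^2}{1+\tau^2}\le\rho(\tau)\le\frac{\tau^2}{1+\tau^2}.$$
Define
$$\kappa=\sup_{\tau^2\ge1/2}\frac{1-1/(4\tau^2)}{\rho(\tau)}.$$
The maximum of $(1-y/4)(1+y)$ is $25/16$, attained at $y=3/2$. Hence $25/16\le\kappa\le125/64<2$.

**Theorem 6.1.** *For every such $A$,*
$$\mathcal H_n\sim\min_{0<s\le n}r_H(\psi_n,s)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\mathcal H_n}{\mathcal M_n}\le\kappa.$$
*Equality holds for the function $A$ in (2.4).*

The lower bound on $\mathcal M_n$ uses a one-dimensional subfamily, following the method of Donoho and Liu [7]. Its Gaussian limit is of the kind studied by Drees [10]. The value of the constant comes from Lemma 2.2.

**Proof.** *Step 1: the risk of Hill's estimator.* Let $s_n$ attain the minimum, and call its value $r_n$. The choice $s=\sqrt n$ shows that $r_n\to0$. As $A>0$, it follows that $s_n\to\infty$ and $s_n/n\to0$.

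On $\mathcal F(A)$ we have $D\le A(0)$, the bound (3.4) is uniform, and $|\beta_H(\log(n/k))|\le\int_0^1\psi_n(ku)\,du$. Theorem 3.1 with $k=\lfloor s_n\rfloor$ gives $\mathcal H_n\le(1+o(1))r_n$.

Conversely, take $\eta=A$. The risk stays away from zero for bounded $k$, as in Theorem 4.1, and for $k/n$ bounded away from zero, by Theorem 3.1. For intermediate $k$ it is at least $(1-o(1))r_n$. Hence $\mathcal H_n\sim r_n$.

*Step 2: a subfamily.* Let $a_n$ and $c=c_n$ be given by Lemma 2.2 for $\psi_n$ on $(0,n]$. By (2.2), $1/(2c)\le r_n<1/c$, so $c\to\infty$. Pass to a subsequence along which $a_n\sqrt c\to\tau_\infty\in[2^{-1/2},\infty]$. Then
$$cr_n\to1-1/(4\tau_\infty^2).\tag{6.1}$$
Fix $0<\tau<\tau_\infty$, and put $a=\tau/\sqrt c$ and $t=a/(1+a)$.

For large $n$ we have $a\le a_n$, so (2.2) gives $n\int_0^\infty(1-A(x)/a)_+^2e^{-x}dx\le c$. Since $c<n$, we can choose $z\in[0,\infty]$ so that $\varphi=\max\{(1-A/a)_+,1_{(z,\infty)}\}$ satisfies
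$$n\int_0^\infty\varphi(x)^2e^{-x}dx=c.$$
Also $0\le\varphi\le1$, $\varphi(x)\to1$ as $x\to\infty$, and $a(1-\varphi)\le A$.

For $|\theta|\le t$, let $\xi>0$ have hazard rate
$$\pi_\theta=\frac{1-t\varphi}{1+\theta\varphi}\le1,$$
and let $F_\theta$ be the law of $X=\exp\int_0^\xi(1-t\varphi)$. The map $\xi\mapsto X$ is one-to-one and does not depend on $\theta$.

With $\Lambda(x)=\int_0^x\pi_\theta\le x$, we have $h_\theta(\Lambda(x))=\int_0^x(1-t\varphi)$, so $h_\theta'(\Lambda(x))=1+\theta\varphi(x)$. Thus $F_\theta$ has index $1+\theta$, and
$$|\eta_\theta(\Lambda(x))|=\frac{|\theta|(1-\varphi(x))}{1+\theta}\le a(1-\varphi(x))\le A(x)\le A(\Lambda(x)).$$
Hence $F_\theta\in\mathcal F(A)$.

*Step 3: the lower bound.* Under $\theta=-t$ the variable $\xi$ is standard exponential. For bounded $f$, put $\mathcal Lf(\xi)=\int_0^\xi f-f(\xi)$. Integration by parts and Hölder's inequality give
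$$E\mathcal Lf=0,\qquad E(\mathcal Lf)^2=Ef^2,\qquad\|\mathcal Lf\|_4\le5\|f\|_4.$$

Take $\theta=v/\sqrt c$ with $|v|<\tau$ fixed; then $|\theta|\le t$ for large $n$. We have $p:=1-\pi_\theta=c^{-1/2}(v+\tau+o(1))\varphi$, uniformly in $x$. For $n$ independent copies $\xi^{(i)}$ of $\xi$, the log-likelihood ratio of $\theta$ to $-t$ is
$$\sum_i\mathcal Lp(\xi^{(i)})+\sum_i\{p(\xi^{(i)})+\log(1-p(\xi^{(i)}))\}.$$

The first sum is $(v+\tau)\Delta_n+o_P(1)$, where $\Delta_n=c^{-1/2}\sum_i\mathcal L\varphi(\xi^{(i)})$. The variable $\Delta_n$ has variance $1$, and the fourth moments of its terms sum to at most $625/c$. So it is asymptotically standard normal. The second sum has mean tending to $-(v+\tau)^2/2$ and variance $O(1/c)$. The experiments therefore converge to the Gaussian shift $N(v,1)$, $|v|<\tau$.

Given any estimators $T$, truncate $\sqrt c\,(T-1)$ to $[-\tau,\tau]$, and pass to a subsequence along which it converges in law jointly with $\Delta_n$. By Le Cam's third lemma and the asymptotic representation theorem [16, Chapters 6, 7 and 9], its limit laws are those of a randomized estimator of $v$ in the Gaussian shift. That estimator is bounded, so its risk is continuous in $v$ and has supremum at least $\rho(\tau)$. Since $1+\theta\to1$, we obtain
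$$\liminf c\,\mathcal M_n\ge\rho(\tau).$$
Let $\tau\uparrow\tau_\infty$ and use (6.1). This proves $\limsup\mathcal H_n/\mathcal M_n\le\kappa$; when $\tau_\infty=\infty$ the bound obtained is $1\le\kappa$.

*Step 4: sharpness.* Take $A$ from (2.4), fix $c=\tau^2\ge1/2$, and take $n=n_j$ as in Lemma 2.4. That lemma and Step 1 give
$$cN_j\mathcal H_{n_j}\to1-1/(4\tau^2).$$
Put $k=\lfloor cN_j\rfloor$ and $k'=jN_j$. Let $\delta$ be the minimax rule for $[-\tau,\tau]$, and define
$$T=\widehat H_{n,k'}\Big\{1+k^{-1/2}\,\delta\Big(\sqrt k\,\big(\widehat H_{n,k}/\widehat H_{n,k'}-1\big)\Big)\Big\},$$
with $T=0$ if $\widehat H_{n,k'}=0$.

Consider any sequence $F_j\in\mathcal F(A)$. For large $j$, the bias terms $\beta_H$ at $k$ and $k'$ are bounded in absolute value by $1/(j+1)!$ and $1/j!$ respectively. By (3.1) and (3.4), with errors tending to zero in $L^2$,
$$\sqrt k\,(\widehat H_{n,k}/\gamma-1)=\sqrt k\,\zeta_k+o(1),\qquad \sqrt k\,(\widehat H_{n,k'}/\gamma-1)=-v_j+o(1),$$
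where $v_j$ is nonrandom and $\limsup|v_j|\le\tau$.

Along a subsequence with $v_j\to v$, the variable $\sqrt k\,(T/\gamma-1)$ converges in law to $\delta(Z+v)-v$, where $Z$ is standard normal. Its square is uniformly integrable, because $\delta$ is bounded. Hence $\limsup cN_j\mathcal M_{n_j}\le\rho(\tau)$, and
$$\limsup_{n\to\infty}\frac{\mathcal H_n}{\mathcal M_n}\ge\frac{1-1/(4\tau^2)}{\rho(\tau)}.$$
Taking the supremum over $\tau$ completes the proof. $\square$

By Step 1 and Lemma 2.3, the modified Pickands estimator with $k=\lfloor s_n\rfloor$ is likewise asymptotically minimax over every $\mathcal F(A)$ up to the factor $\kappa\max\{(d-1)/(\log d)^2,\ d^2/(d-1)^2\}$. We do not claim that this last factor is sharp.
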